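# A Threshold of ln ln n for Answering Membership Queries in a Markov Decision Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that learns a reward machine with $L^*$ answers a membership query by making a given observation sequence occur in a Markov decision process with resets. For one query, the fastest strategy can be computed in polynomial time. But $L^*$ has many queries open at once, and a failed attempt at one may answer another. We ask how well a whole batch of $n$ queries can be planned.

Answering the queries one at a time, each optimally, can be $\Omega(n/\log n)$ times slower than necessary. We give a polynomial-time strategy whose expected number of steps is within a factor $\ln\ln n+O(1)$ of the optimum, and we prove that approximating the optimum within $(1-\varepsilon)\ln\ln n$ is NP-hard. More generally, when each query must be answered $d=o(\ln n)$ times, the threshold is $\ln((\ln n)/d)$, again with leading constant one.

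## 1 INTRODUCTION

In classical automata learning, a membership query has unit cost and the order of the queries does not affect their price. This changes when the teacher is a Markov decision process (MDP). In the framework of Rens, Raskin, Reynouard and Marra [15], an agent knows the MDP and learns a Mealy reward machine with Angluin's $L^*$ algorithm [2]. To answer a query, it acts and resets until the requested observations occur. Their strategy *MIN* does this in the least expected number of steps, and their algorithm calls it for one query after another.

An observation table, however, usually has many empty cells, all of which must be filled before learning continues. An action that is a poor way to fill one given cell may be an excellent way to fill some cell. So the planning problem that the learner faces is to answer a *batch* of $n$ queries in the least expected number of steps. We also allow the requirement that each query be answered $d$ times, as is natural when rewards are noisy. The setting of [15] is $d=1$.

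Our contribution is to determine how well this problem can be approximated in polynomial time, including the leading constant. A strategy that we call *FAIR* is within a factor
$$4+\ln\Big(1+\frac{\ln n}{d}\Big)$$
of the optimum in every MDP. For $d=1$ and a million queries, a finer bound is below 3. Our main result is that, for $d=o(\ln n)$ and every $\varepsilon>0$, the factor
$$(1-\varepsilon)\ln\frac{\ln n}{d}$$
is NP-hard to achieve. This holds already for the first table that $L^*$ asks the agent to fill.

**Related Work.** Queries are also answered by acting in an MDP in [6, 9, 17], and optimal strategies for a single testing goal are computed in [3]. To our knowledge, neither the approximability of a batch nor its hardness has been studied in that literature.

The closest problem in reinforcement learning is *active coverage*, in which prescribed numbers of visits must be collected [1, 18]. Al-Marjani, Tirinzoni and Kaufmann [1] compare their algorithm with a minimum flow, essentially the one in our Section 3.3. For known transitions and a uniform demand $d$, their overhead is of order $1+(\text{logarithm of the instance size})/d$, up to further logarithmic terms. Their problem allows one episode to meet many targets. Logarithmic guarantees are also known for stochastic covering in general [10]. Our ratio is exponentially smaller.

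The closest algorithmic result is the $O(\log\log n)$-approximation of Crutchfield, Dzunic, Fineman, Karger and Scott [4] for scheduling independent jobs on unreliable machines. They replace coin flips by hidden exponential work requirements, compare with a scheduler who knows these, and repeatedly solve a linear program for the surviving jobs. Our upper bound uses their idea. It adds episodes of random length, the leading constant one and the dependence on $d$. Their paper has no matching lower bound, and ours makes no claim about their scheduling model.

Our reduction starts from the $\ln N$ threshold for set cover [5, 8, 13]. Its grids resemble Elias's iterated codes [7]. Its offsets resemble the random delays of [11], although here they work against the scheduler.

Section 2 fixes notation, Section 3 models batches, and Section 4 describes *FAIR*. Section 5 proves both bounds. Section 6 examines two simpler strategies, and Section 7 concludes.

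## 2 FORMAL PRELIMINARIES

As in [15], the environment is a finite non-rewarding MDP $M=\langle S,A,T,s_0\rangle$ with a labeling function $\lambda:A\times S\to Z\uplus\{\mathit{null}\}$. The agent sees the state, and it observes $\lambda(a,s')$ when action $a$ leads to $s'$. Probabilities are rational. A reset action $\curvearrowleft$ is always available. It takes one step and returns the MDP and the reward machine to their initial states. Strategies may use randomness and memory.

An *episode* runs from $s_0$ up to and including the next reset. Its *trace* is its sequence of non-null observations. It *answers* a query $w\in Z^+$ if $w$ is a prefix of its trace, since the agent has then seen the machine's output on $w$. A query is *feasible* if some strategy answers it with positive probability. The rewards themselves play no further role.

We write $H_n=\sum_{k\le n}1/k$, $\mathbf 1_U$ for the indicator vector of $U$, and $x^+$ for the coordinatewise positive part of $x$.

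A *set system* is a family $\mathcal F$ of subsets of $[N]$ whose union is $[N]$. Its *cover number* $\kappa$ is the least number of its sets that cover $[N]$. We use two published results.

**Proposition 2.1** (Lovász [12]). *If weights $x_F\ge0$ satisfy $\sum_{F\ni i}x_F\ge1$ for all $i\in E\subseteq[N]$, then $E$ can be covered by at most $(1+\ln N)\sum_Fx_F$ sets.*

**Proposition 2.2** (Dinur and Steurer [5, Corollary 1.5], in the gap form given by the reduction of [13]). *For every $\delta\in(0,1)$ there is a positive integer $c_0$ for which the following is NP-hard. Given a set system with $|\mathcal F|\le N^{c_0}$ and an integer $\kappa_0\le N$, distinguish $\kappa\le\kappa_0$ from $\kappa\ge(1-\delta)\kappa_0\ln N$.*

## 3 MODELING BATCHES OF QUERIES

### 3.1 Running Example

A robot must find out the rewards of $n$ errands. It can wait at one of several counters, where it is occasionally handed a *voucher*. A voucher lists some errands and allows the robot to perform one of them.

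Suppose that each errand has a private counter, which issues a voucher for it at rate 2. A shared counter issues a voucher for each single errand at rate 1. For any given errand the private counter is best, but using the private counters takes total expected time $n/2$. Staying at the shared counter takes only $H_n$.

### 3.2 The Batch Problem

An answer to a word also answers its prefixes, so only the maximal words of a table matter. For example, the first table of $L^*$ for Mealy machines contains the words of length one and two [16], and its maximal words form $Z^2$.

**Definition 3.1.** A *batch* is a prefix-free set $Q$ of $n$ feasible queries. Given $d\ge1$, the *cost* of a strategy is the expected number of steps until every query has been answered by $d$ completed episodes. The infimum of the costs is $\mathrm{OPT}$.

An episode answers at most one query of a batch. A query is *pending* while it has fewer than $d$ answers.

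### 3.3 Flows in the Synchronized Product

Let $M_Q$ be the product of $M$ with the prefix tree of $Q$. It has a state $(s,u)$ for each $s\in S$ and each proper prefix $u$ of a query, where $u$ records the trace so far. It also has a terminal state $w$ for each $w\in Q$, and a terminal state $\bot$ for traces that leave the tree. Reset leads from every state to the initial state $v_0$. It is the only action in terminal states, since continuing such an episode cannot help. Write $T_Q$ for the transition function.

A *flow* assigns a number $y(v,a)\ge0$ to each available state-action pair, including resets, such that for all $v$,
$$\sum_a y(v,a)=\sum_{v',a}y(v',a)\,T_Q(v',a,v).$$
For $x\in\mathbb R_{\ge0}^Q$ and $U\subseteq Q$, define
$$\|x\|=\min\Big\{\sum_{v,a}y(v,a):\ y\text{ is a flow and }y(w,\curvearrowleft)\ge x_w\text{ for all }w\Big\},\qquad f(U)=\|\mathbf 1_U\|.$$
This linear program has polynomial size. It is feasible because the queries are. The function $\|\cdot\|$ is monotone, positively homogeneous and subadditive, and hence convex. The next lemma is the usual correspondence between flows and strategies [14].

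**Lemma 3.1.**

*(a) If an episode has expected length $c<\infty$ and answers each $w$ with probability $p_w$, then $\|p\|\le c$.*

*(b) For nonempty $U\subseteq Q$, one can compute in polynomial time a memoryless strategy $\pi_U$ on $M_Q$ whose episodes satisfy $c<\infty$ and $p_w\ge c/f(U)$ for all $w\in U$.*

**Proof.** For (a), the expected numbers of uses of the state-action pairs form a flow of total $c$ with $y(w,\curvearrowleft)=p_w$.

For (b), take an optimal flow $y$ for $\mathbf 1_U$, and let $\rho\ge1$ be its total on resets. In state $v$, let $\pi_U$ play $a$ with probability proportional to $y(v,a)$. States without flow are never reached.

Let $\bar y$ be the row vector with entries $\sum_ay(v,a)$, and let $\Pi$ be the substochastic matrix of the non-reset moves of $\pi_U$. Conservation says that $\bar y=\rho\mathbf 1_{v_0}+\bar y\Pi$. Iterating gives
$$\bar y\ge\rho\sum_{j\ge0}\mathbf 1_{v_0}\Pi^j.$$
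The sum counts the expected visits in one episode, so $c\le f(U)/\rho$. Moreover, the episode ends at $v$ with probability at most $y(v,\curvearrowleft)/\rho$. Both these probabilities and their bounds sum to one, so equality holds for every $v$. Hence $p_w\ge1/\rho\ge c/f(U)$ for $w\in U$. ∎

### 3.4 Voucher Environments

We now formalize the running example. Let the queries have a common length $\ell$. Each of finitely many *sources* $a$ offers *vouchers* $B\subseteq Q$ at rational rates $r_a(B)$. Put $r_{\max}=\max_a\sum_Br_a(B)$ and fix an integer $D\ge r_{\max}$. The actions of the MDP are the sources and the letters.

- In $s_0$, source $a$ leads to the state $(B,\text{empty word})$ with probability $r_a(B)/D$, and otherwise stays in $s_0$. The observation is null.
- In $(B,u)$, letter $z$ leads to $(B,uz)$ with observation $z$, provided that $uz$ is a prefix of a word in $B$.
- Every other non-reset move leads to a sink, with a null observation.

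Playing a source in $s_0$ is a *draw*, and we say that a draw takes *time* $1/D$. Every strategy with expected time $\tau$ has cost at least $D\tau$. If it handles each voucher by spelling at most one query and then resetting, it satisfies
$$D\tau\le\text{cost}\le\big(D+(\ell+1)r_{\max}\big)\tau.\tag{1}$$

To *run* a source $a$ means to draw from it a Poisson number of times with mean $D$. This takes expected time 1. The numbers of vouchers of the different kinds $B$ are then independent Poisson variables with means $r_a(B)$.

## 4 THE STRATEGY

*FAIR* maximizes the rate of answers for the worst-served pending query. It operates as follows.

1. Let $U$ be the set of pending queries. Stop if $U$ is empty.
2. Solve the linear program for $f(U)$ and construct $\pi_U$.
3. Play episodes with $\pi_U$, recording all answers, until some query of $U$ ceases to be pending.
4. Return to step 1.

It solves at most $n$ linear programs. In the algorithm of [15], it replaces the successive calls to *MIN* for the currently empty cells.

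## 5 FORMAL GUARANTEES AND THEIR LIMITS

We prove two claims: **(i)** *FAIR* is within a factor $4+\ln(1+(\ln n)/d)$ of the optimum, and **(ii)** improving the leading constant is NP-hard.

### 5.1 The Cost of Playing FAIR

Let $m\in\{0,\dots,d\}^Q$ record the numbers of answers still required. Let $X^m$ have independent coordinates, where $X^m_w$ is a sum of $m_w$ independent exponential variables of mean one. Define
$$\Lambda(x)=\int_0^\infty f(\{w:x_w>t\})\,dt,\qquad \Phi(m)=\mathbb E\|X^m\|,\qquad\Psi(m)=\mathbb E\Lambda(X^m).$$
Here $\Lambda$ is the Lovász extension of $f$. Both $\Phi$ and $\Psi$ are finite and monotone, and they vanish at $0$. Write $\Delta_w\Phi(m)=\Phi(m)-\Phi((m-\mathbf 1_w)^+)$, and likewise for $\Psi$.

**Lemma 5.1.** *For all $m$ and all $p\ge0$,*
$$\sum_wp_w\Delta_w\Phi(m)\le\|p\|\qquad\text{and}\qquad\sum_w\Delta_w\Psi(m)=f(\{w:m_w>0\}).$$

**Proof.** View $X^m_w$ as the $m_w$-th point of a unit-rate Poisson process. For $\eta>0$, the vector $(X^m-\eta p)^+$ has the law of $X^{(m-V)^+}$, where the $V_w$ are independent Poisson variables with means $\eta p_w$. Therefore
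$$\mathbb E\big[\|X^m\|-\|(X^m-\eta p)^+\|\big]=\eta\sum_wp_w\Delta_w\Phi(m)+O(\eta^2).$$
By monotonicity and subadditivity, the left side is at most $\eta\|p\|$. Letting $\eta\to0$ gives the first claim.

The same expansion holds for $\Lambda$ and $\Psi$. With $p=\mathbf 1_Q$, its left side is $\mathbb E\int_0^\eta f(\{w:X^m_w>t\})\,dt$. Divided by $\eta$, this tends to $f(\{w:m_w>0\})$. ∎

From now on, $\Phi$, $\Psi$ and $X$ without an argument refer to $m=d\mathbf 1_Q$.

**Lemma 5.2.** *We have $\mathrm{OPT}\ge\Phi$, and FAIR costs at most $\Psi$.*

**Proof.** Consider a strategy of finite cost, and condition on the history at the start of an episode. Let $m$ be the remaining demand, $c$ the expected length of the episode, and $p$ its answer probabilities. By Lemmas 5.1 and 3.1(a), the expected decrease of $\Phi(m)$ is
$$\sum_wp_w\Delta_w\Phi(m)\le\|p\|\le c.$$
The decreases are nonnegative and almost surely total $\Phi$. Summing over episodes proves the first claim.

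Under *FAIR* with pending set $U$, Lemmas 3.1(b) and 5.1 show that the expected decrease of $\Psi(m)$ is at least
$$\frac{c}{f(U)}\sum_{w\in U}\Delta_w\Psi(m)=c.$$
These decreases total at most $\Psi$, which proves the second claim. ∎

**Theorem 5.1.** *FAIR costs at most $\big(4+\ln(1+(\ln n)/d)\big)\mathrm{OPT}$. For $d=1$, it costs at most $\rho_n\mathrm{OPT}$, where*
$$\rho_n=\sum_{k=1}^n\frac1{k(1+H_n-H_k)}\le1+\ln H_n.$$

**Proof.** By Lemma 5.2, it suffices to bound $\Psi/\Phi$. Put $\varphi(t)=\mathbb Ef(\{w:X_w>t\})$, so that $\Psi=\int_0^\infty\varphi$. Jensen's inequality gives $f(Q)\le\Phi/d$. Monotonicity of $\|\cdot\|$ gives $t\varphi(t)\le\Phi$. Also, $\Pr(X_w>t)\le e^{-t/2}\,\mathbb Ee^{X_w/2}=2^de^{-t/2}$. Hence
$$\varphi(t)\le\Phi\cdot\min\Big\{\frac1d,\ \frac1t,\ \frac{n2^de^{-t/2}}d\Big\}.$$
Let $u=2d+2\ln n$, and use the three bounds on $[0,d]$, $[d,u]$ and $[u,\infty)$ respectively. This gives $\Psi/\Phi\le1+\ln(u/d)+2$, which proves the first bound.

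For $d=1$, let $U_k$ index the $k$ largest coordinates of $X$. The ranking is independent of the order statistics. The gap between the $k$-th and $(k+1)$-th largest values has mean $1/k$, where the $(n+1)$-th value is 0. Thus $\Psi=\sum_k\mathbb Ef(U_k)/k$.

Given $U_k$, each coordinate in $U_k$ has mean $1+H_n-H_k$. The conditional Jensen inequality gives $\Phi\ge(1+H_n-H_k)\,\mathbb Ef(U_k)$, so $\Psi\le\rho_n\Phi$. Finally, the $k$-th term of $\rho_n$ is at most the integral of $1/\max(1,t)$ over $[H_n-H_k,\,H_n-H_{k-1}]$. These integrals sum to $1+\ln H_n$. ∎

### 5.2 Encoding Set Cover

Fix a polynomial-time computable function $d(n)$ with positive integer values and $d(n)=o(\ln n)$. Put
$$R=R(n)=\ln\frac{\ln n}{d(n)}.$$

The idea of the reduction is as follows. Each set becomes a line of sources, and each element becomes several groups of queries. A group can be answered quickly if it receives certain kinds of vouchers in the right order. Walking along the line of one set supplies that order. A fractional mixture of many sets does not, because their lines are offset against each other. The agent must therefore find an integral cover or lose a factor of about $R$.

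**Parameters.** Fix an integer $q\ge100$ and put $\delta=1/q$. Take an instance of Proposition 2.2. Throughout, $N$ is sufficiently large, and asymptotic notation refers to $N\to\infty$ with $q$ fixed. Set
$$\beta=q^3(c_0+2),\qquad C=c_0+2+4(q+1)\beta.$$
Let $n$ be the least power of 4 with $n\ge N^C$, and let $d=d(n)$. Define
$$t_k=\beta d(1+\delta)^k\qquad(k\ge0),$$
and choose $L$ with $\beta\ln N\le t_L\le2\beta\ln N$. Then
$$L\to\infty,\qquad L=O(\ln\ln N),\qquad\delta L\ge\ln\frac{\ln N}{d}=R-O(1).\tag{2}$$
We shall also use
$$(1-\delta)t_{k+2}\ge(1+\delta/2)t_k,\qquad\delta^2t_k/2\ge d\ln q+1.\tag{3}$$

**Offsets.** Choose a prime $P\in[qL,2qL]$. Identify the sets of $\mathcal F$ with distinct vectors in $\mathbb F_P^\nu$, with $\nu\ge1$ minimal. Let $\Omega$ consist of the affine maps $\mathbb F_P^\nu\to\mathbb F_P$. Then $|\Omega|\le P^2|\mathcal F|$. For uniform $\omega\in\Omega$, the values $\omega(F)\in\{0,\dots,P-1\}$ are uniform and pairwise independent.

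**Queries.** There is one *group* for each pair $(i,\omega)\in[N]\times\Omega$. Let $K=N|\Omega|$ be their number. Since $t_L-t_{L-1}=t_L/(q+1)$, we have
$$qdK\le N^{c_0+2}\le e^{t_L-t_{L-1}}.\tag{4}$$
For $1\le k\le L$, choose an integer $b_k\in[e^{t_k},e^{t_k+1}]$. Each group is a separate copy of the grid $[b_1]\times\dots\times[b_L]$, whose points are queries. Its size $g$ satisfies
$$\ln g\le2\sum_{k=1}^Lt_k\le2(q+1)t_L,$$
so $Kg\le N^C\le n$. Add $n-Kg$ dummy queries. Name the $n$ queries either by all binary words of length $\log_2n$, or by all two-letter words over an alphabet of size $\sqrt n$.

**Cells.** Each group has a partition into *cells* for each *level* $k=0,\dots,L+1$. Each level has a rate $r_k$.

| Level | Cells | Cell size | Rate $r_k$ |
|---|---|---|---|
| $0$ | single points | $b_0=1$ | $t_5$ |
| $1\le k\le L$ | lines in direction $k$ | $b_k$ | $\delta t_{k+4}$ |
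| $L+1$ | the whole group | $b_{L+1}=g$ | $qdKg/b_L$ |

**Sources.** There is a source $(F,h)$ for each $F\in\mathcal F$ and $0\le h\le P+L$. For $0\le k\le L+1$, it *has level $k$* for the group $(i,\omega)$ if
$$i\in F\quad\text{and}\quad h=\omega(F)+k.$$
In that case it offers each level-$k$ cell of the group as a voucher, at rate $r_k$. It offers nothing else. One further source offers the set of all dummy queries at rate $dn$.

Let $D$ be the least multiple of $q^2$ with $D\ge q(\ell+1)r_{\max}$. All queries are feasible, $D$ is polynomial in $N$, and the environment can be constructed in polynomial time.

### 5.3 A Small Cover Gives a Fast Strategy

**Lemma 5.3.** $\mathrm{OPT}\le(1+\delta)(1+5\delta)DP\kappa$.

**Proof.** Fix a cover of size $\kappa$, and assign each element to one set of the cover that contains it. A *sweep* takes the sets $F$ of the cover in turn and runs $(F,0),\dots,(F,P+L)$ in order. Its expected time is $\kappa(P+L+1)\le(1+2\delta)P\kappa$.

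Call a query *open* until it has received $d$ answers in the current sweep. While processing $F$, use only the vouchers of groups whose element is assigned to $F$. Spend each on the first open query of its cell, if there is one. Every group then meets the levels $0,\dots,L+1$ in order, with independent Poisson voucher counts for its cells.

Let $p_k$ be the largest probability that a given query is open after level $k$. We claim that $p_k\le e^{-t_{k+3}}$ for $0\le k\le L$. A Poisson variable $V$ with mean $r$ satisfies
$$\Pr(V<d)\le\delta^{-d}\,\mathbb E\delta^V=q^de^{-(1-\delta)r}.$$
With $r=t_5$ and (3), this proves the claim for $k=0$.

Let $1\le k\le L$. The status of a point before level $k$ depends only on the voucher counts inside the subgrid that shares its coordinates $k,\dots,L$. For different points of a line in direction $k$, these subgrids are disjoint. The statuses of those points are therefore independent.

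An open point stays open only if its line contains another open point or receives fewer than $d$ vouchers. Hence
$$p_k\le p_{k-1}\big(b_kp_{k-1}+q^de^{-(1-\delta)\delta t_{k+4}}\big).$$
By induction, $b_kp_{k-1}\le e^{1+t_k-t_{k+2}}$. By (3), each of the two terms in parentheses is at most $e^{-1-\delta t_{k+2}}$. Thus $p_k\le e^{-(1+\delta)t_{k+2}}=e^{-t_{k+3}}$, as claimed.

The number $Y$ of open queries of a group after level $L$ therefore has mean at most $g/b_L$. The last level supplies an independent Poisson number $V$ of vouchers, with mean $r_{L+1}$. The group remains unfinished with probability at most
$$\Pr(dY\ge V+1)\le d\,\mathbb EY\cdot\mathbb E\frac1{V+1}\le\frac{dg}{b_Lr_{L+1}}=\frac\delta K.$$

So a sweep finishes all groups with probability at least $1-\delta$. Repeat independent sweeps until one succeeds. Then answer the dummy queries, in expected time at most 1. By Wald's identity, the total expected time is at most
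$$\frac{(1+2\delta)P\kappa}{1-\delta}+1\le(1+5\delta)P\kappa.$$
The lemma follows from (1) and the choice of $D$. ∎

### 5.4 A Fast Strategy Gives a Small Cover

Fix any strategy that finishes almost surely. Put $y_j=\lceil ge^{-t_j}\rceil$. For a group and $0\le j\le L-2$, *stage $j$* consists of the draws made while the group's number $Y$ of pending queries satisfies $y_{j+1}<Y\le y_j$. The stages of a group are successive intervals of draws.

**Lemma 5.4.** *With probability at least $1-\delta$, the following holds simultaneously for all groups and stages. There is a level $k$ such that the draws of that stage which have level $k$ for that group take total time at least $(1-8\delta)\delta$.*

**Proof.** Fix a group and a stage $j$. During this stage, $Y\ge ge^{-t_{j+1}}$. At most $\min(Y,g/b_k)$ cells of level $k$ contain a pending query. A draw of level $k$ therefore leads to a decrease of $Y$ with probability at most $Y\alpha_k/D$, where
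$$\alpha_k=r_k\min\big(1,\,e^{t_{j+1}}/b_k\big).$$
Draws with no level for the group cannot decrease $Y$. We bound $\sum_k\alpha_k$ in three parts.

- The levels $k\le j+1$ contribute at most $t_5+\sum_{k=1}^{j+1}(t_{k+5}-t_{k+4})=t_{j+6}$.
- For $j+2\le k\le L$, put $x=\delta t_{k-1}$. Then $\alpha_k\le2xe^{-x}\le4/x$. These terms sum to at most $4/(\delta^2t_0)\le1$.
- By (4), $\alpha_{L+1}\le qdKe^{t_{L-1}-t_L}\le1$.

Consequently,
$$\sum_k\alpha_k\le t_{j+6}+2\le(1+\delta)^7t_j.\tag{5}$$

Let $Y_u$ be the value of $Y$ at draw $u$. Let $\xi_u\in\{0,1\}$ be the decrease resulting from that draw. Let $\mu_u$ be its conditional mean, given the history up to and including the choice of source. Consider
$$\Sigma=\sum_{u\text{ in stage }j}\frac{\xi_u-\mu_u}{Y_u}.$$
Whether $u$ belongs to the stage is known before the draw, so the terms are martingale differences. Each value of $Y$ is left exactly once. Hence
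$$\mathbb E\Sigma^2\le\mathbb E\sum_{u\text{ in stage }j}\frac{\xi_u}{Y_u^2}=\sum_{y=y_{j+1}+1}^{y_j}\frac1{y^2}.$$
Summed over all groups and stages, these bounds total at most $K/y_{L-1}$. By (4), $ge^{-t_{L-1}}\ge qK$, so the total is at most $\delta$. By Chebyshev's inequality, with probability at least $1-\delta$ all the sums $\Sigma$ are below 1.

Assume this event, and let $\tau_k$ be the time taken by the level-$k$ draws of the stage. Then
$$\sum_k\alpha_k\tau_k\ \ge\sum_{u\text{ in stage }j}\frac{\mu_u}{Y_u}\ \ge\sum_{y=y_{j+1}+1}^{y_j}\frac1y-1\ \ge\ \ln\frac{y_j+1}{y_{j+1}+1}-1.$$
Since $y_{j+1}+1\le2ge^{-t_{j+1}}$, the right side is at least $\delta t_j-2\ge(1-\delta)\delta t_j$. By (5), some $\tau_k$ is at least $(1-\delta)\delta/(1+\delta)^7\ge(1-8\delta)\delta$. ∎

For a completed play, let $\tau(F)$ be the time spent on the sources $(F,h)$, summed over $h$. Call $F$ *heavy* if $\tau(F)>\theta$, where $\theta=1/(2q^5L^2)$. Put $\gamma=(1-10\delta)\delta(L-1)$.

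**Lemma 5.5.** *Fix a completed play that satisfies the conclusion of Lemma 5.4. If the element $i$ lies in no heavy set, then $\sum_{F\ni i}\tau(F)\ge P\gamma$.*

**Proof.** We may assume that the sum is at most $P\delta L$. List chronologically the draws from the sources $(F,h)$ with $F\ni i$. Cut the list into *blocks* of $PD/q^2$ draws, the last possibly shorter. A full block takes time $P\delta^2$, and there are $J\le qL$ blocks.

Let $\tau_I(F,h)$ be the time spent on $(F,h)$ in block $I$. For the group $(i,\omega)$, the level-$k$ draws of that block take time
$$\sum_{F\ni i}\tau_I\big(F,\omega(F)+k\big).\tag{6}$$
Keep the play fixed and choose $\omega$ uniformly. The terms of (6) are pairwise independent and lie in $[0,\theta]$. Their sum has mean at most $\delta^2$, and hence variance at most $\theta\delta^2$. By Chebyshev's inequality, it exceeds $(1+\delta)\delta^2$ with probability at most $\theta q^4$.

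There are at most $qL(L+2)$ pairs $(I,k)$, and $qL(L+2)\theta q^4<1$. So for some $\omega$, all the sums (6) are at most $(1+\delta)\delta^2$. The conclusion of Lemma 5.4 holds for all groups, and in particular for this group $(i,\omega)$. Each of its $L-1$ stages must therefore meet at least
$$\frac{(1-8\delta)\delta}{(1+\delta)\delta^2}\ge q-9$$
blocks. A stage shares at most one block with the earlier stages. Hence $J-1\ge(L-1)(q-10)$, and the first $J-1$ blocks take time at least $(L-1)(q-10)P\delta^2=P\gamma$. ∎

**Lemma 5.6.** *With probability at least $1-\delta$, the total time $\tau$ satisfies*
$$\tau\ge(1-11\delta)\,\frac{P\kappa\,\delta L}{\ln N}.$$

**Proof.** Assume the event of Lemma 5.4. There are at most $\tau/\theta$ heavy sets. By Lemma 5.5, the weights $\tau(F)/(P\gamma)$ fractionally cover all elements outside the heavy sets. Proposition 2.1 gives
$$\kappa\le\frac\tau\theta+\frac{(1+\ln N)\tau}{P\gamma}=\frac{\tau}{P\gamma}\Big(\ln N+1+\frac{P\gamma}\theta\Big).$$
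By (2), $P\gamma/\theta=O(L^4)=o(\ln N)$ and $\gamma=(1-o(1))(1-10\delta)\delta L$. The claim follows for large $N$. ∎

### 5.5 The Threshold

Call an agent *efficient* if it is a randomized algorithm that receives the instance and chooses each action in expected time polynomial in the instance size and the number of steps so far. *FAIR* is efficient.

**Theorem 5.2.** *Let $0<\varepsilon<1$. Let $d(n)=o(\ln n)$ be a polynomial-time computable function with positive integer values, and let $R=\ln((\ln n)/d(n))$.*

*(a) Given an environment, a batch $Q$ of $n$ queries to be answered $d(n)$ times each, and a number $W$, it is NP-hard to distinguish $\mathrm{OPT}\le W$ from $\mathrm{OPT}>(1-\varepsilon)RW$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient agent has cost at most $(1-\varepsilon)R\cdot\mathrm{OPT}$ on all instances with sufficiently large $n$.*

*Both statements hold when $Q=\{0,1\}^\ell$, and also when $Q=Z^2$.*

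**Proof.** Use the construction with $q\ge\max(100,40/\varepsilon)$, and put $W=(1+\delta)(1+5\delta)DP\kappa_0$. If $\kappa\le\kappa_0$, then $\mathrm{OPT}\le W$ by Lemma 5.3.

Suppose that $\kappa\ge(1-\delta)\kappa_0\ln N$. By Lemma 5.6, every strategy of finite cost takes, with probability at least $1-\delta$, at least
$$(1-11\delta)(1-\delta)DP\kappa_0\,\delta L\ \ge\ (1-18\delta)\,\delta L\,W\ \ge\ (1-19\delta)RW$$
steps. The last inequality uses (2) and $R\to\infty$. Hence $\mathrm{OPT}\ge(1-20\delta)RW>(1-\varepsilon)RW$, which proves (a).

For (b), simulate the supposed agent and test whether it finishes in fewer than $(1-\varepsilon/2)RW$ steps. This number is polynomial in $N$. In the first case, Markov's inequality shows that it does so with probability at least $\varepsilon/2$. In the second case, the probability is at most $\delta\le\varepsilon/40$. A constant number of simulations therefore decides the problem of Proposition 2.2 with bounded error. ∎

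Since $4+\ln(1+(\ln n)/d)=R+O(1)$, Theorems 5.1 and 5.2 match.

## 6 COMPARISON WITH TWO BASELINES

We evaluate two simpler strategies analytically. The first applies *MIN* to one pending query at a time. The second, *GREEDY*, minimizes the expected number of steps until any pending query is answered, in the spirit of [18].

**Proposition 6.1.** *For $d=1$, there are environments in which successive use of MIN costs $\Omega(n/\log n)\cdot\mathrm{OPT}$, in any order and even if incidental answers are recorded. There are also environments in which GREEDY costs $\Omega(\log n)\cdot\mathrm{OPT}$.*

**Proof.** We use voucher environments with one-letter queries and $D\ge2r_{\max}$. By (1), it suffices to compare expected times, at the loss of a factor 2.

In the running example, *MIN* uses only the private source of its target, so it obtains no incidental answers. It takes time $n/2$, whereas the shared source takes time $H_n$.

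For *GREEDY*, partition $Q$ into $B_1,\dots,B_j$ with $|B_i|=2^i$. A shared source offers every $B_i$ at rate $2^i$. Source $i$ offers only $B_i$, at rate $2^{i+1}$. While $B_i$ is the largest unfinished part, the shared source yields new answers at rate at most $2^{i+1}-2$. So *GREEDY* uses source $i$. It spends expected time $1/2$ on each part, and $j/2$ in total.

Now use only the shared source, and give the draws independent exponential durations of mean $1/D$. This preserves the expected time. Part $B_i$ finishes at a time with mean 1 and variance $2^{-i}$. The expected maximum of these times is at most $1+(\sum_i2^{-i})^{1/2}\le2$. Since $n=2^{j+1}-2$, the claim follows. ∎

## 7 CONCLUSION

One membership query can be planned optimally in polynomial time. For $n$ queries, the best ratio available to an efficient agent is $(1+o(1))\ln\ln n$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Requiring $d=o(\ln n)$ answers per query lowers the threshold to $\ln((\ln n)/d)$, and the ratio of *FAIR* is constant once $d=\Omega(\ln n)$.

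The guarantee applies to each batch that the learner produces. It does not address the choice of queries or the search for counter-examples. Our hard environments also grow with the batch, and in them many state sequences produce the same trace. We leave open whether a constant ratio is possible for each fixed environment, or when the trace determines the state.

## REFERENCES

[1] A. Al-Marjani, A. Tirinzoni, and E. Kaufmann, 'Active coverage for PAC reinforcement learning', in *COLT*, (2023). arXiv:2306.13601.

[2] D. Angluin, 'Learning regular sets from queries and counterexamples', *Information and Computation*, 75(2), 87–106, (1987).

[3] A. Blass, Y. Gurevich, L. Nachmanson, and M. Veanes, 'Play to test', Microsoft Research Technical Report 2005-04, (2005).

[4] C. Crutchfield, Z. Dzunic, J. Fineman, D. Karger, and J. Scott, 'Improved approximations for multiprocessor scheduling under uncertainty', in *SPAA*, (2008). arXiv:0802.2418.

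[5] I. Dinur and D. Steurer, 'Analytical approach to parallel repetition', in *STOC*, (2014). arXiv:1305.1979.

[6] T. Dohmen, N. Topper, G. Atia, A. Beckus, A. Trivedi, and A. Velasquez, 'Inferring probabilistic reward machines from non-Markovian reward processes for reinforcement learning', arXiv:2107.04633, (2021).

[7] P. Elias, 'Error-free coding', *Transactions of the IRE Professional Group on Information Theory*, 4(4), 29–37, (1954).

[8] U. Feige, 'A threshold of ln n for approximating set cover', *Journal of the ACM*, 45(4), 634–652, (1998).

[9] M. Gaon and R. Brafman, 'Reinforcement learning with non-Markovian rewards', in *AAAI*, (2020). arXiv:1912.02552.

[10] M. Goemans and J. Vondrák, 'Stochastic covering and adaptivity', in *LATIN*, (2006).

[11] F. T. Leighton, B. Maggs, and S. Rao, 'Packet routing and job-shop scheduling in O(congestion + dilation) steps', *Combinatorica*, 14(2), 167–186, (1994).

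[12] L. Lovász, 'On the ratio of optimal integral and fractional covers', *Discrete Mathematics*, 13(4), 383–390, (1975).

[13] D. Moshkovitz, 'The projection games conjecture and the NP-hardness of ln n-approximating set-cover', *Theory of Computing*, 11, 221–235, (2015).

[14] M. Puterman, *Markov Decision Processes*, Wiley, 1994.

[15] G. Rens, J.-F. Raskin, R. Reynouard, and G. Marra, 'Online learning of non-Markovian reward models', arXiv:2009.12600, (2020).

[16] M. Shahbaz and R. Groz, 'Inferring Mealy machines', in *FM*, LNCS 5850, 207–222, (2009).

[17] M. Tappler, B. Aichernig, G. Bacci, M. Eichlseder, and K. Larsen, '$L^*$-based learning of Markov decision processes (extended version)', *Formal Aspects of Computing*, 33(4–5), 575–615, (2021).

[18] J. Tarbouriech, M. Pirotta, M. Valko, and A. Lazaric, 'A provably efficient sample collection strategy for reinforcement learning', in *NeurIPS*, (2021).
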